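# Dimension-Free Mixing of Split Gibbs Discrete Diffusion under Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the split Gibbs discrete diffusion sampler (SGDD) of Chu et al. has a log-concave regime, as the Euclidean split Gibbs sampler does. On binary sequences of length $D$ it does. Suppose that the prior and the likelihood have log-concave generating polynomials, both before and after exchanging the symbols 0 and 1. We prove that SGDD at noise level $\eta$ then has spectral gap at least $\tanh^2\eta$. This value is attained for every $\eta$ and every $D\ge2$. We also prove that the KL divergence contracts at a dimension-free rate. The worst-case mixing time is therefore of order $\eta^{-2}\log D$ for $\eta\le 1$, up to factors logarithmic in $1/\eta$. The KL bound rests on a dimension-free log-Sobolev inequality for pointwise products of measures. The results cover determinantal and matroid priors observed through inpainting or downsampling. If the covariance bounds that express log-concavity are relaxed by any constant factor, mixing can take exponential time.

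## 1 Introduction

We consider how many iterations SGDD [1] needs to reach equilibrium. To sample from a posterior $p(x|y)\propto p(x)p(y|x)$, SGDD keeps two copies of the signal, tied together by a Hamming penalty. It resamples one copy using the likelihood and the other using a discrete diffusion model. Chu et al. bound a time average of the relative Fisher information along this chain. That guarantee applies to general priors, but it does not give a mixing time.

In Euclidean space, general diffusion posterior sampling is intractable under cryptographic assumptions [5], while split Gibbs sampling has dimension-free rates under strong log-concavity [2]. The hypercube has its own well-developed notion of log-concavity [6, 7]. It appears not to have been asked whether this notion does the same job for SGDD. The Euclidean reasoning does not transfer, because discrete log-concavity is not preserved by products. A log-concave prior and a log-concave likelihood can have a posterior consisting of two points at Hamming distance $D$.

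In this paper, we show that SGDD nevertheless mixes rapidly at every noise level, and we determine its worst-case spectral gap exactly. The mechanism is that the uniform diffusion kernel turns a log-concave function into a strictly curved one. No strong log-concavity, smoothness, or overlap between the supports of the prior and the likelihood is required.

We prove that the gap is at least $\tanh^2\eta$ (Theorem 2) and that each step contracts the KL divergence by a factor independent of $D$ (Theorem 3). The closest earlier result is the Poincaré inequality of Chen and Liu [12] for a single-site chain on a pointwise product of measures. We go beyond it by finding the optimal constant for the two-block chain, and by proving a log-Sobolev inequality with no dependence on the dimension (Theorem 1). The latter reduces the iteration count from linear to logarithmic in $D$.

## 2 Preliminaries

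### 2.1 Split Gibbs Discrete Diffusion

Let $\mathcal X=\{0,1\}^D$, with Hamming distance $d$. We write $x^i$ for $x$ with bit $i$ flipped, and $x^{ij}=(x^i)^j$. The uniform diffusion has generator and semigroup

$$Qw(x)=\frac12\sum_i\big(w(x^i)-w(x)\big),\qquad P_tw(x)\propto\sum_{x'}w(x')\tanh(t/2)^{d(x,x')}.$$

The **concrete score** of a positive function $w$ is $s_w(x)_i=w(x^i)/w(x)$.

Fix a prior $p$ and a likelihood $\ell(z)=p(y|z)$ that is not identically zero. For a binary alphabet, the augmented distribution of [1] is

$$\pi(x,z)\propto p(x)\,\ell(z)\,\theta^{d(x,z)},\qquad \theta=\tanh(\eta/2).\tag{1}$$

Its marginals are $\pi^X$ and $\pi^Z$. An iteration of SGDD consists of two steps:

1. **Likelihood step:** draw $z^{(k)}$ with probability proportional to $\ell(z)\theta^{d(x^{(k)},z)}$.
2. **Prior step:** draw $x^{(k+1)}$ with probability proportional to $p(x)\theta^{d(x,z^{(k)})}$.

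We fix $\eta>0$ and assume that both steps are exact. If each is instead accurate to $\delta$ in total variation at every input, the law of $x^{(K)}$ changes by at most $2K\delta$.

### 2.2 Log-Concavity on the Hypercube

For a nonzero $w:\mathcal X\to[0,\infty)$, let $g_w(\lambda)=\sum_xw(x)\prod_i\lambda_i^{x_i}$. A *tilt* of $w$ is the distribution proportional to $w(x)\prod_i\lambda_i^{x_i}$ for some $\lambda\in(0,\infty)^D$. Writing $m$ and $\Sigma$ for the mean and covariance of a tilt, we consider two conditions:

$$\textbf{(A)}\ \ \Sigma\preceq\operatorname{diag}(m)\ \text{ for every tilt};\qquad\textbf{(B)}\ \ \Sigma\preceq\operatorname{diag}(1-m)\ \text{ for every tilt}.$$

Since $\lambda_i\lambda_j\,\partial_{\lambda_i}\partial_{\lambda_j}\log g_w=\Sigma_{ij}-m_i\delta_{ij}$, condition (A) says that $g_w$ is log-concave on the positive orthant. Condition (B) says the same of $x\mapsto w(\mathbf 1-x)$. We call $w$ **doubly log-concave** if both hold. Section 4.1 gives examples.

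### 2.3 Existing Convergence Analyses

Earlier work relevant to this question falls into four groups.

**Euclidean Gibbs samplers** have dimension-free contraction rates under strong log-concavity [2, 3]. From the analysis of the proximal sampler [4] and from [1], we borrow the idea of differentiating a divergence along a continuous interpolation of each step.

**Log-concave polynomials** yield sharp spectral gaps and entropy contraction for a single distribution [9, 10]. These results do not apply to (1) or its marginals, which need not be log-concave.

**Pointwise (Hadamard) products** of two such distributions include the uniform law on the common bases of two matroids. Approximate counting for this problem was recently achieved in [11, 12]. Chen and Liu [12] prove a Poincaré inequality for a single-site chain under curvature conditions on the two factors. The spectral gap of our auxiliary chain in Section 3.2 is a statement of that kind, and we claim no novelty for it. Our Lemma 1 is an instance of the Bochner method of Boudou, Caputo, Dai Pra and Posta [13].

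**Log-Sobolev inequalities** for the related monomer-dimer model are proved in [14, 15], using transport flows and low-degree approximation respectively. We instead combine induction on the dimension, in the spirit of Lee and Yau [19], with Rothaus's idea [16] of applying a curvature bound to an extremal function. Salez and Youssef [18] use extremal functions for finite chains under pointwise Bakry–Émery curvature. Our argument needs only an integrated Bochner identity.

## 3 Method

### 3.1 Curvature of the Concrete Score

For a positive function $w$, a point $x$ and a vector $u\in\mathbb R^D$, define

$$H_{w,x}(u)=\Big(\sum_is_w(x)_i\,u_i\Big)^2-\sum_{i\ne j}\frac{w(x^{ij})}{w(x)}\,u_iu_j.\tag{2}$$

This form plays the role of the Hessian of $-\log w$. We call $u$ a *0-vector at $x$* if it is supported on $\{i:x_i=0\}$, and a *1-vector at $x$* if it is supported on $\{i:x_i=1\}$.

Let $\kappa>0$ and $\Lambda\ge1$. A pair $(a,b)$ of positive functions is **$(\kappa,\Lambda)$-curved** if all entries of $s_a$ and $s_b$ are at most $\Lambda$, and

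$$H_{a,x}(u)\ge\kappa\sum_is_a(x)_iu_i^2,\qquad H_{b,x}(v)\ge\kappa\sum_is_b(x)_iv_i^2\tag{3}$$

for every $x$, every 0-vector $u$ at $x$ and every 1-vector $v$ at $x$.

Noise produces such pairs. Suppose that $p$ satisfies (A) and $\ell$ satisfies (B). Lemma 2 shows that $(P_tp,P_r\ell)$ is $(\tau,1/\tau)$-curved whenever $0<\tau\le\tanh(\min(t,r)/2)$.

### 3.2 A Log-Sobolev Inequality for Products

Given positive $a,b$, let $\nu\propto ab$. Consider the auxiliary chain that turns bits on using the score of $a$ and turns them off using the score of $b$. With $\partial_if(x)=f(x^i)-f(x)$, its generator is

$$\mathcal L_{a,b}f(x)=\sum_{i:x_i=0}s_a(x)_i\,\partial_if(x)+\sum_{i:x_i=1}s_b(x)_i\,\partial_if(x).$$

For $x_i=0$, the stationary flow between $x$ and $x^i$ is proportional to $a(x^i)b(x)$ in both directions. The chain is therefore reversible with respect to $\nu$, and its Dirichlet form is

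$$\mathcal E_{a,b}(f,g)=-\mathbb E_\nu[f\mathcal L_{a,b}g]=\mathbb E_\nu\sum_{i:x_i=0}s_a(x)_i\,\partial_if\,\partial_ig=\mathbb E_\nu\sum_{i:x_i=1}s_b(x)_i\,\partial_if\,\partial_ig.\tag{4}$$

We write $\operatorname{Ent}_\nu(h)=\mathbb E_\nu[h\log h]-\mathbb E_\nu h\log\mathbb E_\nu h$.

**Theorem 1.** *If $(a,b)$ is $(\kappa,\Lambda)$-curved, then every $f:\mathcal X\to\mathbb R$ satisfies*

$$\mathcal E_{a,b}(f,f)\ge\frac{\kappa}{\log(4\Lambda)}\operatorname{Ent}_\nu(f^2).$$

A Bochner proof of a spectral gap discards a nonnegative second-order term. Here that term is a sum of Dirichlet forms of curved pairs in dimension $D-1$. We keep it and apply the log-Sobolev inequality inductively to the derivatives of an extremal function. The induction loses nothing in the constant.

### 3.3 Convergence of Split Gibbs Discrete Diffusion

We first give the exact worst-case spectral gap.

**Theorem 2.** *Let $p$ and $\ell$ be doubly log-concave. For every $\eta>0$ and every $f:\mathcal X\to\mathbb R$,*

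$$\operatorname{Var}_\pi\big(\mathbb E_\pi[f(x)\mid z]\big)\le\frac1{\cosh^2\eta}\operatorname{Var}_\pi\big(f(x)\big).\tag{5}$$

*Consequently, each step of SGDD multiplies the $\chi^2$ divergence from the stationary marginal by at most $\cosh^{-2}\eta$, and the chain $(x^{(k)})$ has spectral gap at least $\tanh^2\eta$.*

The proof solves a Poisson equation and applies a Bochner identity, as in Hörmander's $L^2$ method [21]. The sharp constant comes from doing so for both $\mathcal L_{a,b}$ and $\mathcal L_{b,a}$ and bounding the two solutions jointly.

The next result needs only one of the two conditions for each factor.

**Theorem 3.** *Let $p$ satisfy (A) and $\ell$ satisfy (B). Set*

$$c(\eta)=\frac{\eta\tau}{4\log(4/\tau)},\qquad\tau=\tanh(\eta/8).$$

*Each step of SGDD multiplies the KL divergence from the stationary marginal by at most $e^{-c(\eta)}$. For every initialization and every $K\ge1$,*

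$$\mathsf{KL}\big(\operatorname{Law}(x^{(K)})\,\|\,\pi^X\big)\le\underbrace{2D\log(1/\theta)}_{\text{after the first step}}\ \cdot\underbrace{e^{-(2K-1)c(\eta)}}_{\text{dimension-free decay}}.\tag{6}$$

For $\eta\le1$ we have $\tau\ge\eta/9$, so $c(\eta)\ge\eta^2/(36\log(36/\eta))$. By Pinsker's inequality, the total variation distance to $\pi^X$ is at most $\varepsilon\le 1/2$ once

$$K\ge\frac12+\frac{18\log(36/\eta)}{\eta^2}\,\log\frac{D\log(1/\theta)}{\varepsilon^2}.$$

If the signal passes through the bit-flip channel $P_\eta$ before it is measured, then $\pi^X\propto p\cdot P_\eta\ell$ is itself the exact posterior. A Gaussian version of this observation appears in [22]. Otherwise we must also control the bias caused by splitting.

**Corollary 1.** *In the setting of Theorem 3, suppose that $\ell>0$ and all entries of $s_\ell$ are at most $R$. Let $0<\varepsilon\le1/2$.*

*(i) With $\eta=\varepsilon/(DR)$, SGDD is within $\varepsilon$ of $p(\cdot|y)$ in total variation after $O\big((DR/\varepsilon)^2\log^2(DR/\varepsilon)\big)$ iterations.*

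*(ii) With $\eta=1/(DR)$, repeating independent runs until the last $x$ equals the last $z$ gives the same accuracy in $O\big((DR)^2\log(2DR)\log(DR/\varepsilon)\big)$ expected iterations.*

All proofs are in Appendix A.

## 4 Examples

### 4.1 Priors and Measurements Covered

**Strongly Rayleigh priors.** These are the distributions with real stable generating polynomials. They include determinantal point processes and weighted spanning trees, and the class is closed under exchanging 0 and 1 [8]. A real stable polynomial with nonnegative coefficients is log-concave on the positive orthant [6]. These priors are therefore doubly log-concave.

**Matroid priors.** Let $w=e^\varphi$, where $\varphi:\mathcal X\to\mathbb R\cup\{-\infty\}$ is $M^\natural$-concave [20]. Examples are the indicators of the bases, or of the independent sets, of any matroid. By [7, Theorems 2.30 and 3.14], the polynomial

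$$\sum_xw(x)\,\frac{t^{\,n-|x|}}{(n-|x|)!}\prod_i\lambda_i^{x_i}$$

is log-concave on the positive orthant for every $n\ge D$. Set $t=n$, multiply by $n!/n^n$ and let $n\to\infty$ to obtain (A). Exchanging 0 and 1 preserves $M^\natural$-concavity, which gives (B).

**Inpainting and downsampling.** Let $\mathcal B$ be a family of pixel sets, any two of which are nested or disjoint. Suppose we observe $y_B=\sum_{i\in B}x_i+n_B$ for $B\in\mathcal B$, with independent log-concave noises or no noise. Then $\log\ell$ is laminar concave, hence $M^\natural$-concave [20]. This includes inpainting and box downsampling at one or several nested scales.

### 4.2 Tightness of the Rates

The extremal instance consists of XOR constraints on disjoint pairs of bits.

**Proposition 1.** *Let $D\ge2$ and $n=\lfloor D/2\rfloor$. Let $p$ and $\ell$ be proportional to $\mathbf 1[x_{2j-1}\ne x_{2j}\text{ for all }j\le n]$. Both are doubly log-concave, and SGDD has spectral gap exactly $\tanh^2\eta$. From some initial state, its total variation distance to $\pi^X$ is at least $1/2$ whenever $K\le\log(n/16)/(2\eta^2)$.*

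### 4.3 Relaxing the Assumption

The constant 1 in conditions (A) and (B) is critical.

**Proposition 2.** *Let $C>1$ and $\tanh\eta<1-1/C$. For even $D$, there are a doubly log-concave likelihood and a prior whose tilts all satisfy*

$$\Sigma\preceq C\operatorname{diag}(m)\qquad\text{and}\qquad\Sigma\preceq C\operatorname{diag}(1-m),$$

*such that the spectral gap of SGDD is $e^{-\Omega(D)}$.*

## 5 Conclusion

We identify a log-concave regime for split Gibbs sampling with binary diffusion priors. In this regime the worst-case spectral gap is exactly $\tanh^2\eta$, and the worst-case mixing time at each noise level is logarithmic in the dimension. Both facts follow from the curvature that uniform noise gives to the concrete score. The same curvature yields a dimension-free log-Sobolev inequality for pointwise products of measures.

## A Theory

**Notations.** For a positive pair $(a,b)$ we normalize $\sum_xa(x)b(x)=1$, so that $\nu=ab$. This changes neither the scores nor $H$. We abbreviate $\mathcal E(f)=\mathcal E_{a,b}(f,f)$. For $k\in\{0,1\}$, let $\nabla^kf(x)$ be the $k$-vector with entries $\partial_if(x)\mathbf 1[x_i=k]$.

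Given a coordinate $i$, write points of $\mathcal X$ as $(\omega,0)$ and $(\omega,1)$, where $\omega$ lists the other $D-1$ bits. Define

$$a_i(\omega)=a(\omega,1),\qquad b_i(\omega)=b(\omega,0),\qquad f_i(\omega)=f(\omega,1)-f(\omega,0).$$

Let $Z_i=\sum_\omega a_ib_i$ and $\nu_i=a_ib_i/Z_i$, and let $\mathcal E_i$ be the Dirichlet form of the pair $(a_i,b_i)$. Then (4) reads

$$\mathcal E_{a,b}(f,g)=\sum_iZ_i\,\mathbb E_{\nu_i}[f_ig_i].\tag{7}$$

### A.1 Lemmas

**Lemma 1 (Bochner identity).** *For all positive $a,b$ and all $f$,*

$$\mathbb E_\nu(\mathcal L_{a,b}f)^2=\mathbb E_\nu\big[H_{a,x}(\nabla^0f)+H_{b,x}(\nabla^1f)\big]+\sum_iZ_i\,\mathcal E_i(f_i).$$

*Proof.* For $i\ne j$, let $W_{ij}(x)=a(x')b(x'')$, where $x'$ is $x$ with bits $i,j$ set to 1, and $x''$ is $x$ with those bits set to 0. Expand $(\mathcal L_{a,b}f)^2$ and subtract the two forms (2). The terms with $i=j$ cancel, and we get

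$$\nu(x)\Big[(\mathcal L_{a,b}f)^2-H_{a,x}(\nabla^0f)-H_{b,x}(\nabla^1f)\Big]=\sum_{i\ne j}W_{ij}(x)\,\partial_if(x)\,\partial_jf(x).$$

Indeed, the coefficient for the ordered pair $(i,j)$ is

- $a(x^{ij})b(x)$ when $x_i=x_j=0$;
- $a(x)b(x^{ij})$ when $x_i=x_j=1$;
- $a(x^i)b(x^j)$ when $(x_i,x_j)=(0,1)$, and symmetrically for $(1,0)$.

The function $W_{ij}$ is constant on each square $\{x,x^i,x^j,x^{ij}\}$. If $f_{00},f_{10},f_{01},f_{11}$ are the values of $f$ on that square, the sum of $\partial_if\,\partial_jf$ over its four corners is $(f_{11}-f_{10}-f_{01}+f_{00})^2$. Summing over $x$ therefore gives

$$\sum_i\sum_{j\ne i}\ \sum_{\omega:\,\omega_j=0}a_i(\omega^j)\,b_i(\omega)\,\big(\partial_jf_i(\omega)\big)^2=\sum_iZ_i\,\mathcal E_i(f_i).\qquad\square$$

**Lemma 2 (Noise creates curvature).** *Let $w\ge0$ be nonzero, $t>0$, $a=P_tw$ and $\vartheta=\tanh(t/2)$. Fix $x$. Draw $S$ with probability proportional to $w(S)\vartheta^{d(S,x)}$, and set $\xi_i=\vartheta$ if $S_i=x_i$ and $\xi_i=1/\vartheta$ otherwise. Then $s_a(x)_i=\mathbb E\xi_i\le1/\vartheta$. Moreover, for every 0-vector $u$ and 1-vector $v$ at $x$:*

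*(i) If $w$ satisfies (A), then $H_{a,x}(u)\ge\vartheta\sum_is_a(x)_iu_i^2$.*

*(ii) If $w$ satisfies (B), then $H_{a,x}(v)\ge\vartheta\sum_is_a(x)_iv_i^2$.*

*(iii) If $w$ satisfies both, then $H_{a,x}(u)+H_{a,x}(v)\ge\frac12\sinh^2t\cdot\operatorname{Var}\big((u+v)\cdot\xi\big)$.*

*Proof.* Flipping $x_i$ multiplies $\vartheta^{d(S,x)}$ by $\xi_i$. Hence $s_a(x)_i=\mathbb E\xi_i$, and $a(x^{ij})/a(x)=\mathbb E\xi_i\xi_j$ for $i\ne j$. For every vector $q$ it follows that

$$H_{a,x}(q)=\sum_iq_i^2\,\mathbb E\xi_i^2-\operatorname{Var}(q\cdot\xi).\tag{8}$$

Put $e_i=\Pr(S_i\ne x_i)$ and $\Delta=\vartheta^{-1}-\vartheta=2/\sinh t$. Then

$$\xi_i=\vartheta+\Delta\mathbf 1[S_i\ne x_i],\qquad\mathbb E\xi_i^2=\vartheta^2(1-e_i)+\vartheta^{-2}e_i.$$

The law of $S$ is a tilt of $w$. Its mean is $m_i=e_i$ where $x_i=0$, and $m_i=1-e_i$ where $x_i=1$. Let $U=\sum_iu_iS_i$ and $V=\sum_iv_i(1-S_i)$. Up to additive constants, $u\cdot\xi=\Delta U$ and $v\cdot\xi=\Delta V$.

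Condition (A) gives $\operatorname{Var}U\le\sum_iu_i^2e_i$. By (8),

$$H_{a,x}(u)\ge\sum_iu_i^2\big(\vartheta^2+2(1-\vartheta^2)e_i\big).$$

Since $\vartheta s_a(x)_i=\vartheta^2+(1-\vartheta^2)e_i$, this proves (i). Condition (B) gives $\operatorname{Var}V\le\sum_iv_i^2e_i$, and (ii) follows in the same way.

For (iii), apply (A) to the vector $u/\vartheta-\vartheta v$ and (B) to the vector $\vartheta u-v/\vartheta$:

$$\operatorname{Var}(U/\vartheta+\vartheta V)\le\vartheta^{-2}\sum_iu_i^2e_i+\vartheta^2\sum_iv_i^2(1-e_i),$$

$$\operatorname{Var}(\vartheta U+V/\vartheta)\le\vartheta^2\sum_iu_i^2(1-e_i)+\vartheta^{-2}\sum_iv_i^2e_i.$$

The right-hand sides add up to $\sum_i(u_i^2+v_i^2)\mathbb E\xi_i^2$. Because $\vartheta^2+\vartheta^{-2}=\Delta^2+2$, the left-hand sides add up to

$$\Delta^2(\operatorname{Var}U+\operatorname{Var}V)+2\operatorname{Var}(U+V).$$

By (8),

$$H_{a,x}(u)+H_{a,x}(v)\ge2\operatorname{Var}(U+V)=\frac2{\Delta^2}\operatorname{Var}\big((u+v)\cdot\xi\big).\qquad\square$$

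**Lemma 3 (Rothaus alternative, from [17, Theorem 2.2.3]).** *Let $\mathcal L$ generate an irreducible chain on a finite set with at least two points, reversible with respect to $\nu$. Let $\gamma$ be its spectral gap, and let $\rho$ be the largest constant with $\mathcal E(f)\ge\rho\operatorname{Ent}_\nu(f^2)$ for all $f$. Then either $\rho=\gamma/2$, or there is a positive nonconstant $f$ with*

$$\mathbb E_\nu f^2=1\qquad\text{and}\qquad-\mathcal Lf=\rho f\log f^2.$$

### A.2 Proof of Theorem 1

Let $\rho_*=\kappa/\log(4\Lambda)$. We induct on $D$. For $D=0$ both sides vanish.

Let $D\ge1$. Each pair $(a_i,b_i)$ is again $(\kappa,\Lambda)$-curved. To see this, apply (3) for $a$ at $(\omega,1)$ and for $b$ at $(\omega,0)$, with vectors whose $i$-th entry is zero. The bounds on the scores are also inherited. So $\mathcal E_i(h)\ge\rho_*\operatorname{Ent}_{\nu_i}(h^2)$ for all $h$.

Lemma 1, together with (3) and (4), gives

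$$\mathbb E_\nu(\mathcal L_{a,b}f)^2\ge2\kappa\,\mathcal E(f)+\sum_iZ_i\,\mathcal E_i(f_i).\tag{9}$$

Applying (9) to eigenfunctions shows that the spectral gap is at least $2\kappa$.

Suppose that the log-Sobolev constant $\rho$ is smaller than $\rho_*$. Then $\rho<\kappa$, so Lemma 3 supplies a positive nonconstant $f$ with $\mathbb E_\nu f^2=1$ and $-\mathcal L_{a,b}f=\rho f\log f^2$. Define

$$M_i(\omega)=\max\{f(\omega,0)^2,f(\omega,1)^2\},\qquad T=\sum_iZ_i\,\mathbb E_{\nu_i}\big[f_i^2\log M_i\big].$$

We bound $\mathbb E_\nu(\mathcal L_{a,b}f)^2$ from both sides.

**Upper bound.** The function $r\mapsto r\log r^2$ has the increasing derivative $2+\log r^2$. By (7) and the mean value theorem,

$$\mathbb E_\nu(\mathcal L_{a,b}f)^2=\rho\,\mathcal E_{a,b}(f,f\log f^2)\le2\rho\,\mathcal E(f)+\rho T.\tag{10}$$

**Lower bound.** Since $s_w(x^i)_i=1/s_w(x)_i$, all scores of $a$ and $b$ lie in $[1/\Lambda,\Lambda]$. Both $\nu(\omega,0)$ and $\nu(\omega,1)$ are therefore within a factor $\Lambda$ of $a_i(\omega)b_i(\omega)$. Summing over $\omega$ gives $1\le2\Lambda Z_i$, so

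$$\nu_i(\omega)\le2\Lambda^2\min\{\nu(\omega,0),\nu(\omega,1)\}.$$

Thus $\mathbb E_{\nu_i}M_i\le2\Lambda^2\,\mathbb E_\nu f^2=2\Lambda^2$. The variational formula for entropy now yields

$$\operatorname{Ent}_{\nu_i}(f_i^2)\ge\mathbb E_{\nu_i}\Big[f_i^2\log\frac{M_i}{\mathbb E_{\nu_i}M_i}\Big]\ge\mathbb E_{\nu_i}[f_i^2\log M_i]-\log(2\Lambda^2)\,\mathbb E_{\nu_i}f_i^2.$$

By induction, $\mathcal E_i(f_i)\ge\rho\operatorname{Ent}_{\nu_i}(f_i^2)$. Substituting into (9) and using (7),

$$\mathbb E_\nu(\mathcal L_{a,b}f)^2\ge\big(2\kappa-\rho\log(2\Lambda^2)\big)\mathcal E(f)+\rho T.\tag{11}$$

The term $\rho T$ cancels between (10) and (11). As $\mathcal E(f)>0$, we obtain

$$\rho\ge\frac{2\kappa}{2+\log(2\Lambda^2)}=\frac{\kappa}{\log(\sqrt2\,e\Lambda)}>\rho_*,$$

which is a contradiction. $\square$

### A.3 Proof of Theorem 2

We first prove (5) with $\ell$ replaced by $b=P_r\ell$, where $r>0$. This function is positive. By Lemma 2(i) and (ii), $H_{b,z}$ is nonnegative on both 0-vectors and 1-vectors. Let $a=P_\eta p$, so that $\pi^Z\propto ab$.

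Assume that $f$ has mean zero under $\pi^X$, and let $F(z)=\mathbb E[f(x)\mid z]$. We write $\operatorname{Var}_z$ and $\operatorname{Cov}_z$ for moments conditional on $z$. The law of $x$ given $z$ is the law of $S$ in Lemma 2, with $w=p$, $t=\eta$ and base point $z$. With $\xi$ as in that lemma,

$$F(z^i)=\frac{\mathbb E[f\xi_i\mid z]}{\mathbb E[\xi_i\mid z]},\qquad\text{so}\qquad s_a(z)_i\,\partial_iF(z)=\operatorname{Cov}_z(f,\xi_i).\tag{12}$$

Both $\mathcal L_{a,b}$ and $\mathcal L_{b,a}$ are irreducible and reversible with respect to $\pi^Z$, and $F$ has mean zero. There are therefore functions $g,h$ with

$$-\mathcal L_{a,b}\,g=F=-\mathcal L_{b,a}\,h.$$

Set $u(z)=\nabla^0g(z)$ and $v(z)=\nabla^1h(z)$. For each Dirichlet form, use the expression in (4) that involves $s_a$. By (12),

$$\mathbb EF^2=\mathcal E_{a,b}(F,g)=\mathbb E\operatorname{Cov}_z(f,u\cdot\xi),\qquad\mathbb EF^2=\mathcal E_{b,a}(F,h)=\mathbb E\operatorname{Cov}_z(f,v\cdot\xi).\tag{13}$$

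Next apply Lemma 1 to $g$ with the pair $(a,b)$, and to $h$ with the pair $(b,a)$. Dropping the nonnegative terms $H_b$ and $\mathcal E_i$ gives

$$\mathbb E\,H_{a,z}(u)\le\mathbb EF^2,\qquad\mathbb E\,H_{a,z}(v)\le\mathbb EF^2.\tag{14}$$

Add the two identities in (13). Cauchy–Schwarz, Lemma 2(iii) and (14) then give

$$\big(2\,\mathbb EF^2\big)^2\le\mathbb E\operatorname{Var}_z(f)\cdot\mathbb E\operatorname{Var}_z\big((u+v)\cdot\xi\big)\le\mathbb E\operatorname{Var}_z(f)\cdot\frac{4\,\mathbb EF^2}{\sinh^2\eta}.$$

Hence $\mathbb E\operatorname{Var}_z(f)\ge\sinh^2\eta\cdot\mathbb EF^2$. By the law of total variance, $\operatorname{Var}(f)\ge\cosh^2\eta\cdot\mathbb EF^2$, which is (5).

Now let $r\to0$. The joint law converges to (1), and the conditional law of $x$ given $z$ does not depend on $r$. So (5) holds for $\ell$ itself.

Let $\mathcal T:L^2(\pi^X)\to L^2(\pi^Z)$ be the conditional expectation operator. By (5), it has norm at most $1/\cosh\eta$ on mean-zero functions, and so does its adjoint. The likelihood and prior steps act on densities by $\mathcal T$ and $\mathcal T^*$ respectively, which gives the $\chi^2$ bound. One iteration acts by $\mathcal T^*\mathcal T$, whose gap is at least $1-\cosh^{-2}\eta=\tanh^2\eta$. $\square$

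### A.4 Proof of Theorem 3

**Time interpolation.** For $t\in[0,\eta]$, let $a_t=P_tp$ and $b_t=P_{\eta-t}\ell$. Since $Q$ is symmetric, $\sum_xa_tb_t$ does not depend on $t$, and we scale $\ell$ to make it 1. The distributions $\pi_t=a_tb_t$ interpolate between $\pi_0=\pi^X$ and $\pi_\eta=\pi^Z$.

Consider a likelihood step with input law $\mu_0=f_0\pi^X$. For $t>0$, set

$$f_t=\frac{P_t(f_0p)}{a_t},\qquad\mu_t=f_t\pi_t.$$

Then $\mu_\eta$ is the output law. The functions $f_t$ are bounded uniformly in $t$, so $\mathsf{KL}(\mu_t\|\pi_t)$ is continuous on $[0,\eta]$.

**Dissipation.** Let $\phi(r)=r\log r$, and drop the index $t\in(0,\eta)$. We have $\partial_ta=Qa$, $\partial_t(af)=Q(af)$ and $\partial_tb=-Qb$. By the symmetry of $Q$,

$$\begin{aligned}-\partial_t\,\mathsf{KL}(\mu_t\|\pi_t)&=\sum_xb\,\Big[Q\big(a\phi(f)\big)-\phi(f)Qa-\phi'(f)\big(Q(af)-fQa\big)\Big]\\&=\frac12\sum_{x,i}a(x^i)\,b(x)\Big[f(x^i)\log\frac{f(x^i)}{f(x)}-f(x^i)+f(x)\Big].\end{aligned}$$

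This is the relative Fisher information of $\mu_t$ with respect to $\pi_t$, in the sense of [1]. For $r,s>0$ we have $r\log(r/s)\ge2r(1-\sqrt{s/r})$, and therefore $r\log(r/s)-r+s\ge(\sqrt r-\sqrt s)^2$. Thus

$$-\partial_t\,\mathsf{KL}(\mu_t\|\pi_t)\ge\frac12\sum_{x,i}a(x^i)\,b(x)\big(\partial_i\sqrt f(x)\big)^2\ge\frac12\,\mathcal E_{a,b}\big(\sqrt f,\sqrt f\big),\tag{15}$$

where the last step keeps only the terms with $x_i=0$.

**Contraction.** For $t\in[\eta/4,3\eta/4]$, Lemma 2 shows that $(a_t,b_t)$ is $(\tau,1/\tau)$-curved. On this interval, Theorem 1 and (15) give

$$-\partial_t\,\mathsf{KL}(\mu_t\|\pi_t)\ge\frac{\tau}{2\log(4/\tau)}\,\mathsf{KL}(\mu_t\|\pi_t).$$

Elsewhere the divergence is nonincreasing by (15). Integrating gives the factor $e^{-c(\eta)}$.

The prior step is interpolated in the same way, with $p$ and $\ell$ exchanged. The middle expression in (15) is symmetric in $a$ and $b$, as the substitution $x\mapsto x^i$ shows. It therefore dominates the Dirichlet form of the same curved pair, and the same factor results.

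**Initialization.** The likelihood step satisfies $\pi(z|x)\le\theta^{-2D}\pi(z|x')$ for all $x,x',z$. Averaging over $x'\sim\pi^X$ gives

$$\mathsf{KL}\big(\operatorname{Law}(z^{(0)})\,\|\,\pi^Z\big)\le2D\log(1/\theta).$$

There are $2K-1$ further steps until $x^{(K)}$ is drawn, which proves (6). $\square$

### A.5 Proof of Corollary 1

For every $x$,

$$\sum_z\ell(z)\theta^{d(x,z)}\le\ell(x)(1+\theta R)^D.$$

Since $\theta\le\eta/2$, it follows that $\pi(x=z)\ge e^{-DR\eta/2}$. By (1), the law of $x$ conditioned on $x=z$ is exactly $p(\cdot|y)$.

For (i), these facts give $\mathsf{TV}(\pi^X,p(\cdot|y))\le DR\eta/2=\varepsilon/2$. Theorem 3 and Pinsker's inequality make the remaining error at most $\varepsilon/2$ within the stated number of iterations.

For (ii), we have $\pi(x=z)\ge e^{-1/2}$. The KL divergence of $(x^{(K)},z^{(K-1)})$ from $\pi$ equals that of $z^{(K-1)}$ from $\pi^Z$. With $K$ of the stated order, the pair is thus within $\varepsilon/4$ of $\pi$ in total variation. A run is accepted with probability at least $e^{-1/2}-1/8$. The accepted sample has error at most $2(\varepsilon/4)e^{1/2}<\varepsilon$. $\square$

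### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The generating polynomial is a product of affine factors with nonnegative coefficients, and the weight is invariant under exchanging 0 and 1. So (A) and (B) hold.

The signs $\sigma_j=x_{2j-1}-x_{2j}$ evolve independently. Each step flips a sign with probability $\theta^2/(1+\theta^2)$, and so multiplies its mean by $(1-\theta^2)/(1+\theta^2)=1/\cosh\eta$. Hence $\sigma_1$ is an eigenfunction of one iteration with eigenvalue $\cosh^{-2}\eta$. Together with Theorem 2, this identifies the gap.

Start from $\sigma_j=1$ for all $j$. After $K$ iterations the signs are independent with mean $\alpha=\cosh^{-2K}\eta\ge e^{-K\eta^2}$. At stationarity they are independent with mean zero. Chebyshev's inequality for the event $\sum_j\sigma_j\ge n\alpha/2$ shows that the total variation distance is at least $1-8/(n\alpha^2)$. This is at least $1/2$ for the stated $K$. $\square$

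*Proof of Proposition 2.* Let $D=2n$ and $\beta=1-1/C$. The prior is supported on $\{x:x_{2j-1}\ne x_{2j}\text{ for all }j\}$. In terms of $\sigma_j=x_{2j-1}-x_{2j}$ and $M=\sum_j\sigma_j$, it is proportional to $e^{\beta M^2/(2n)}$. The likelihood is

$$\ell(z)=\mathbf 1[z_{2j}\ne z_{2j+1}\text{ for all }j],$$

with indices modulo $D$. It is doubly log-concave by Proposition 1.

**Covariance of the tilts.** A tilt of $p$ adds fields $h_j$ to the signs. By the Gaussian integral representation of $e^{\beta M^2/(2n)}$, the signs are conditionally independent with means $\tanh(h_j+\zeta)$, given a real variable $\zeta$ with density proportional to

$$e^{-n\zeta^2/(2\beta)}\prod_j\cosh(h_j+\zeta).$$

This density is strongly log-concave with parameter $n(1-\beta)/\beta$. Let $v_j=\cosh^{-2}(h_j+\zeta)\le1$. For $q\in\mathbb R^n$, the law of total variance, the Poincaré inequality for $\zeta$ [23] and Cauchy–Schwarz give

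$$\operatorname{Var}(q\cdot\sigma)\le\mathbb E\sum_jq_j^2v_j+\frac{\beta}{n(1-\beta)}\,\mathbb E\Big(\sum_jq_jv_j\Big)^2\le C\sum_jq_j^2\,\mathbb Ev_j\le C\sum_jq_j^2\operatorname{Var}(\sigma_j).$$

For $u\in\mathbb R^D$ this yields

$$\operatorname{Var}(u\cdot x)\le C\sum_jm_{2j-1}m_{2j}(u_{2j-1}-u_{2j})^2.$$

If $m+m'=1$, then $mm'(r-r')^2$ is at most both $mr^2+m'r'^2$ and $m'r^2+mr'^2$. Both covariance bounds follow.

The same representation, with Hoeffding's lemma and Gaussian concentration for Lipschitz functions of $\zeta$ [23], gives

$$\mathbb E\,e^{t(M-\mathbb EM)}\le e^{Cnt^2/2}\qquad\text{for all real }t,\text{ under every tilt}.\tag{16}$$

**A bottleneck.** Sum (1) over $z$. The pair $(z_{2j},z_{2j+1})$ contributes $1+\theta^2$ if $\sigma_j=\sigma_{j+1}$, and $2\theta$ otherwise. The ratio of the second weight to the first is $T=\tanh\eta$. Thus $\pi^X\propto\nu_0\,e^{\beta M^2/(2n)}$, where $\nu_0$ is the Ising measure on the $n$-cycle with weight $T$ per disagreement. Its transfer matrix gives

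$$\lim_{n\to\infty}\frac1n\log\mathbb E_{\nu_0}e^{hM}=\log\frac{\cosh h+\sqrt{\sinh^2h+T^2}}{1+T}=\frac{h^2}{2T}+O(h^4).$$

We have $\beta M^2/(2n)\ge hM-nh^2/(2\beta)$ and $T<\beta$. Choosing a small fixed $h>0$ shows that $\mathbb E_{\nu_0}e^{\beta M^2/(2n)}\ge e^{c_0n}$ for some $c_0>0$ and all large $n$. With $\delta=\sqrt{c_0/\beta}$, it follows that

$$\pi^X(|M|\le\delta n)\le e^{-c_0n/2}.$$

Let $M,M'$ belong to consecutive states of the stationary chain. Given the intermediate $z$, these states are independent draws from the same tilt of $p$. By (16),

$$\Pr(|M-M'|\ge2\delta n)\le2e^{-\delta^2n/C}.$$

Hence $\operatorname{sign}(M)$ changes in one iteration with probability $e^{-\Omega(n)}$. It has mean zero by symmetry and variance $1-o(1)$. Its Rayleigh quotient, and therefore the spectral gap, is $e^{-\Omega(D)}$. $\square$

## B Discussions

### B.1 Limitations and future directions

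Our results concern binary alphabets. They do not cover XOR and AND measurements on overlapping random pairs, as used in [1], and we do not claim that learned image priors satisfy (A). Theorems 2 and 3 allow hard constraints, but the bias bound of Corollary 1 requires a positive likelihood. Finally, the spectral gap is exact, while the KL rate matches Proposition 1 only up to a factor of order $\log(1/\eta)$. We do not know whether the KL divergence also contracts by $\cosh^{-2}\eta$ at each step.
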